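\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf How Random Must an Encoder Be?\\ Sharp Bounds for Inferential Wasserstein GANs with Surplus Latent Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of the inferential Wasserstein GAN (iWGAN) rests on a deterministic encoder that turns $d$-dimensional data into a standard normal vector of a larger dimension $p$, and on a generator that undoes it. We determine how nearly this ideal can be met when the generator has controlled derivatives. If the data density is at most $M$ and the generator is $L$-Lipschitz, every encoder with normal codes and exact reconstruction must be random, with variance at least $(p-d)/\{M(4\pi L^2)^{d/2}\}$. For every positive Lipschitz density on a closed connected $d$-manifold, we construct generators that attain the order $(p-d)L^{-d}$. For the same densities, if only the $L^q$ norm of the Jacobian is bounded by a large $L$, the optimal variance has order $(p-d)L^{-dq/(q-d)}$ for $q>d$ and is zero for $q<d$. When $d\ge2$, the construction converges to a H\"older continuous generator with an exact deterministic encoder. Its Jacobian norm exceeds $t$ with probability of order $t^{-d}$, and no weakly differentiable generator with such an encoder has tail $o(t^{-d})$. The lower bound also shows that, with uniformly Lipschitz generators, the iWGAN encoder cannot converge while the penalized population loss tends to zero.
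\end{abstract}

\section{Introduction}

A latent variable generative model represents an observation $X\sim P_X$ on a space $\X$ as $G(Z)$, where $Z\sim N(0,I_p)$ and $G$ is a generator. Autoencoder GANs also learn an encoder $Q:\X\to\R^p$. They aim for three properties at once: $G(Z)$ is distributed as $X$, the code $Q(X)$ is distributed as $Z$, and $G(Q(X))$ reproduces $X$.

The {\it inferential Wasserstein GAN} (iWGAN) of \citet{chen21} pursues these aims by minimizing
\begin{equation}\label{eq:iwgan}
\E\|X-G(Q(X))\|+W_1\big(P_{G(Q(X))},P_{G(Z)}\big)+\lambda\,\mathrm{MMD}\big(P_{Q(X)},P_Z\big),
\end{equation}
where $\lambda>0$ and MMD is the maximum mean discrepancy with a Gaussian kernel. Call Borel maps $(Q^*,G^*)$ an {\it exact pair} if
\begin{equation}\label{eq:exact}
Q^*(X)\sim N(0,I_p)\quad\text{and}\quad X=G^*(Q^*(X))\ \text{ almost surely}.
\end{equation}
Theorem 1 of that paper provides an exact pair for continuous data on a compact $d$-dimensional manifold, with $p=\max\{d(d+5)/2,\,d(d+3)/2+5\}$. The analysis of its stopping rule then assumes that the network classes contain this pair.

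This $p$ always exceeds $d$, so $G^*$ must lower the dimension while losing no information. Measurable maps can do this.\footnote{The proof in \citet{chen21} applies the transform of \citet{rosenblatt52} to a law that is singular in $\R^p$, where the transform need not produce independent uniform variables. An exact pair nevertheless exists for every atomless $P_X$ and every $p\ge1$, by the isomorphism theorem for standard probability spaces.} We ask how regular $G^*$ can be, and how close a generator with a given derivative budget can come to \eqref{eq:exact}.

\subsection{Related work}

\noindent{\bf Latent dimension mismatch.} \citet{rubenstein18} observed that deterministic encoders curl the data manifold to fill an oversized latent space, and they recommended random encoders. \citet{qiu24} avoid the mismatch by using a degenerate normal prior of rank $d$. They obtain a continuous encoder and generator when $\X$ is homeomorphic to $\R^d$. \citet{kvalheim23} study topological obstructions when the latent dimension is at most $d$. In the direction of the encoder, \citet{badger26} construct dimension-raising surjections between cubes with the optimal H\"older exponent. These works do not determine how much randomness a surplus dimension forces.

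\noindent{\bf Lower bounds for Lipschitz maps.} \citet{salmona22} and \citet{tam26} bound the gradient of a generator from below in terms of the shape of the target distribution. The obstruction here is present even for uniform data. It is closer to the waist inequality of \citet{gromov03}, which \citet{lui18} used to quantify the imperfection of dimension reduction. A waist inequality produces one large fiber, while we need to control the conditional law of $Z$ on average over all fibers. We use the Borsuk--Ulam theorem for maps into manifolds \citep{conner64} and average it over spheres, as in the integral-geometric approach to waists.

\noindent{\bf Almost everywhere injective maps.} Continuous real functions of several variables can be one-to-one off a null set \citep{denny64,izzo16}. Between spaces of equal dimension, \citet{liu16} and \citet{faraco18} construct homeomorphisms whose derivative has rank below $d$ and lies in $L^q$ for $q<d$. The latter paper shows that this exponent is sharp for such homeomorphisms, and \citet{kleiner24} obtain endpoint weak-type bounds for maps of low rank. We borrow from the staircase laminates of \citet{faraco03} the idea of pushing an ever smaller mass to ever larger gradients. Our maps must in addition lower the dimension and reproduce a prescribed density exactly.

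\noindent{\bf Feedback communication.} Our construction repeatedly updates a posterior and restores uniformity through a distribution function. This device is familiar from \citet{horstein63} and from posterior matching \citep{shayevitz11}.

\subsection{Our Contributions}

We measure the failure of \eqref{eq:exact} by the variance that a random encoder needs in order to satisfy it. For bounded data densities and every $p>d$, we bound this variance from below through an inequality that is an equality for scaled coordinate projections. No regularity of the encoder is assumed. For positive Lipschitz densities on closed connected manifolds, we match the bound up to a factor that depends neither on $p$ nor on the derivative budget. This holds under a Lipschitz constraint and under every Jacobian moment constraint of order $q>d$. For these densities and $d\ge2$, we also strengthen the existence theorem of \citet{chen21}, in its almost sure form, to a generator with the optimal Jacobian tail. To our knowledge, both the optimal rates and this strengthening are new.

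Section 2 defines the encoder variance and gives the lower bound. Section 3 states the matching results, and Section 4 describes the construction behind them. Section 5 lists what remains open. All proofs are in the Appendix.

\section{The Encoder Variance}

Throughout, $\X\subset\R^D$ is either the cube $[0,1]^d$ or a compact connected smooth submanifold without boundary, of dimension $d\ge1$. Densities are taken with respect to $d$-dimensional volume. We assume $p>d$ and write $m=p-d$. The operator norm of the Jacobian is $\|DG\|$, and $\|DG\|_q=(\E\|DG(Z)\|^q)^{1/q}$. For locally Lipschitz $G$, the number $\|DG\|_\infty$ is its Lipschitz constant.

Fix a generator with $G(Z)\sim P_X$. Suppose that a possibly random encoder produces a code $\tilde Z\sim N(0,I_p)$ with $X=G(\tilde Z)$ almost surely. Then $(X,\tilde Z)$ has the law of $(G(Z),Z)$, so the encoder must sample from the posterior of $Z$ given $G(Z)$. Its mean variance is
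\begin{equation}\label{eq:V}
V(G)=\E\tr\Cov\big(Z\mid G(Z)\big)=\inf_{Q\ \mathrm{Borel}}\E\|Z-Q(G(Z))\|^2 .
\end{equation}
Thus $V(G)$ is also the smallest latent reconstruction error of a deterministic encoder. It vanishes if and only if $G$ belongs to an exact pair.

\subsection{A Lower Bound}

Write $X=G(Z)$, and let $Z'$ be a conditionally independent copy of $Z$ given $X$. Then $\E\|Z-Z'\|^2=2V(G)$. Let $\chi_m$ denote the length of a standard normal vector in $\R^m$.

\begin{theorem}\label{thm:lower}
Let $\X$ be as above or equal to $\R^d$. Let $G:\R^p\to\X$ be locally Lipschitz, and suppose that $X=G(Z)$ has a density $g\le M$.\\
(a). For every lower semicontinuous $\ell:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:master}
\E\Big[g(X)\big(\|DG(Z)\|+\|DG(Z')\|\big)^d\,\ell(\|Z-Z'\|)\Big]\ \ge\ \pi^{-d/2}\,\E\,\ell(\sqrt2\,\chi_m).
\end{equation}
Equality holds for $\X=\R^d$ and $G(z)=L(z_1,\dots,z_d)$ with $L>0$.\\
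(b). If $G$ is $L$-Lipschitz, then
\[
V(G)\ge\frac{p-d}{M(4\pi L^2)^{d/2}}.
\]
(c). If $\|DG\|_q\le L$ with $d<q<\infty$, then
\[
V(G)\ge\frac{p-d}{2}\Big\{12M(4\pi L^2)^{d/2}\Big\}^{-q/(q-d)}.
\]
\end{theorem}

The mechanism is topological. Every $d$-sphere in the latent space contains two antipodal points with the same image. A Lipschitz bound thickens these coincidences, and the density bound converts them into posterior uncertainty. Both bounds are needed: shrinking the data lowers $L$ and raises $M$, but leaves $V(G)$ and $ML^d$ unchanged.

\subsection{A Consequence for iWGAN Training}

The bound also constrains approximate solutions, whose generators need not take values in $\X$.

\begin{theorem}\label{thm:train}
Let $\X$ be as in Theorem \ref{thm:lower}, and let $P_X$ have a density at most $M$. Let $G_k:\R^p\to\R^D$ be $L$-Lipschitz and let $Q_k$ be Borel. Suppose that $\E\|X-G_k(Q_k(X))\|\to0$ and that $Q_k(X)\to Z$ in distribution. Then, for every Borel $Q$,
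\[
\liminf_{k\to\infty}\E\|Q_k(X)-Q(X)\|^2\ge\frac{p-d}{M(4\pi L^2)^{d/2}}.
\]
\end{theorem}

The two convergence assumptions hold whenever \eqref{eq:iwgan} tends to zero, because the Gaussian MMD metrizes weak convergence \citep{simon23}. This can happen as soon as some $L$-Lipschitz $G$ generates $P_X$. Indeed, split $\X$ into Borel pieces $A$ of diameter at most $1/k$, and let $Q_k$ transport $P_X|_A$ to the normal law restricted to $G^{-1}(A)$. Then \eqref{eq:iwgan} is at most $1/k$. Taking $Q=Q_j$ in Theorem \ref{thm:train} shows that late encoders stay a fixed distance from each earlier one, however small the loss becomes.

\section{Optimal Rates and Exact Pairs}

We now show that the orders in Theorem \ref{thm:lower} are attained for every regular data distribution. Define
\[
V_q^*(L)=\inf\big\{V(G):\ G:\R^p\to\X\text{ locally Lipschitz},\ G(Z)\sim P_X,\ \|DG\|_q\le L\big\}.
\]

\begin{theorem}\label{thm:rate}
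Let $P_X$ have a positive Lipschitz density on $\X$. There are positive constants $c,C,L_0$, depending only on $P_X$ and $q$, such that the following holds for all $p>d$ and $L\ge L_0$.\\
(a). If $d<q\le\infty$, then
\[
c\,(p-d)\,L^{-dq/(q-d)}\le V_q^*(L)\le C\,(p-d)\,L^{-dq/(q-d)},
\]
where the exponent is $-d$ for $q=\infty$.\\
(b). If $1\le q<d$, then $V_q^*(L)=0$.
\end{theorem}

A generator that ignores its surplus coordinates has $V(G)\ge p-d$. A Lipschitz budget $L$ reduces this by a factor of order $L^d$, however many surplus coordinates there are. In the regime of part (b), we can pass to a limit and remove the randomness altogether. Weakly differentiable will mean of class $W^{1,1}_{\rm loc}$.

\begin{theorem}\label{thm:exact}
(a). Let $p>d\ge2$, and let $P_X$ have a positive Lipschitz density on $\X$. There is an exact pair $(Q^*,G^*)$ such that $G^*$ is $\alpha$-H\"older for every $\alpha<1$, is weakly differentiable, and satisfies, for some $c,C>0$,
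\[
c\,t^{-d}\le\PP\big(\|DG^*(Z)\|>t\big)\le C\,t^{-d}\qquad(t\ge1).
\]
(b). Let $p>d\ge1$, and let $(Q,G)$ be an exact pair for any distribution on $\X$. If $G$ is weakly differentiable, then $d\ge2$ and
\[
\limsup_{t\to\infty}\,t^d\,\PP\big(\|DG(Z)\|>t\big)>0.
\]
In particular, $\E\|DG(Z)\|^d=\infty$.
\end{theorem}

For regular densities and $q\ge1$, the generator in the existence theorem of \citet{chen21} can therefore have a finite $q$th Jacobian moment if and only if $q<d$. The surplus dimension is the only cause of this restriction. When $p=d$, Lemma \ref{lem:param} below gives an exact pair with a Lipschitz generator.

\section{Probabilistic Interpretation and the Construction}

We first work on cubes. Let $I=[0,1]^d$ and $\Omega=[0,1]^m$, and let $(U,W)$ be uniform on $I\times\Omega$. We seek a map $T:I\times\Omega\to I$ such that $Y=T(U,W)$ is uniform and nearly determines $W$. Each $T(\cdot,w)$ will be a diffeomorphism, so $Y$ and $W$ together determine $U$. Let $f(x,w)$ be the density of $(Y,W)$. Since $Y$ is uniform, $f(x,\cdot)$ is the posterior density of $W$.

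Think of $W$ as a message. A fine oscillation along the coordinate $x_i$ acts as one observation of $W$, and its phase $y\in\R/\mathbb Z$ is the outcome. If the observation has likelihood ratio $\rho$, then to leading order the posterior is multiplied by $\rho$, and the stretch $a_i$ of $T$ in direction $i$ is divided by $\rho$. Misleading observations are thus the source of large derivatives.

We use the following observation. Take $\tau>0$, a partition $\cP$ of $\Omega$ into cubes called cells, and a smooth cutoff $\kappa:\Omega\to[0,1]$. The cutoff vanishes near the cell boundaries but not on a whole cell. For $c\in\cP$ put
\[
\theta(x,w)=\frac{\tau\kappa(w)}{a_i(x,w)+\tau\kappa(w)},\qquad
r_c(x)=\frac{\int_c\theta f\,dw}{\int_\Omega\theta f\,dw}.
\]
Divide $\R/\mathbb Z$ into consecutive arcs $\Gamma_c(x)$ of lengths $r_c(x)$, in a fixed order starting at $0$, and set
\begin{equation}\label{eq:rho}
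\rho^0(y,x,w)=1-\theta(x,w)+\theta(x,w)\frac{\one\{y\in\Gamma_c(x)\}}{r_c(x)},\qquad w\in c.
\end{equation}
The message reports its own cell with probability $\theta$ and a random cell otherwise. The choice of $\theta$ ensures that a false report adds at most $\tau$ to the stretch.

For two messages with stretches $a_i,a_i'$, the product $\prod_i(a_i+a_i')$ has a conserved integral against their overlap. Each observation multiplies the overlap of two messages in different cells, both with $\kappa=1$, by at most $(a_i+a_i')/\tau$. One observation in each direction therefore leaves an overlap of order $\tau^{-d}$. This gives the Lipschitz rate. To control moments as well, Algorithm \ref{alg} precedes each round with large $\tau$ by a round with small $\tau$, after which false reports are rare.

\begin{algorithm}[ht]
\caption{Construction of the maps $T_n$}\label{alg}
\begin{algorithmic}[1]
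\Require Nested partitions $\cP_0=\{\Omega\},\cP_1,\dots$ of $\Omega$, where $\cP_n$ consists of congruent cubes of volume at most $4^{-dn}$; cutoffs $\kappa_n$ equal to $1$ on at least a fraction $1-2^{-dn}$ of each cell
\State $T(u,w)\gets u$, \ $T_0\gets T$, \ $a_1,\dots,a_d\gets1$
\For{level $n=1,2,\dots$}
\For{$\tau=2^{-n}$ (the small round), then $\tau=2^n$ (the large round)}
\For{$i=1,\dots,d$}
\State Form \eqref{eq:rho} from $(i,\tau,\cP_n,\kappa_n)$ and smooth it in $y$
\State Update $(T,a)$ by a fast oscillation along $x_i$, as in Appendix E
\EndFor
\EndFor
\State $T_n\gets T$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Delta_n$ be the set of pairs $(w,w')$ that lie in different cells of $\cP_n$ and satisfy $\kappa_n(w)=\kappa_n(w')=1$.

\begin{lemma}\label{lem:cube}
Algorithm \ref{alg} can be run so that the following holds.\\
(a). $T_n$ is smooth, each $T_n(\cdot,w)$ is a diffeomorphism of $I$ with jointly smooth inverse $S_n(\cdot,w)$, and $Y_n=T_n(U,W)$ is uniform. The distance $\|T_n-T_{n-1}\|_\infty$ can be made smaller than any positive number chosen after level $n-1$.\\
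(b). $\|DT_n\|\le2^{n+2}$ everywhere. The function $H=\sup_n\|DT_n\|$ satisfies $\PP(H(U,W)>t)\le C_d\,t^{-d}$ for all $t>0$, where $C_d$ depends only on $d$.\\
(c). If $W'$ is a conditionally independent copy of $W$ given $Y_n$, then the density of $(W,W')$ is at most $2^{d+1}2^{-dn}$ on $\Delta_n$.
\end{lemma}

\begin{lemma}\label{lem:param}
If $P_X$ has a positive Lipschitz density on $\X$, there is a Lipschitz map $\Lambda:I\to\X$ with $\Lambda(U)\sim P_X$ that is injective on a Borel set of full measure.
\end{lemma}

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. Our generators are
\begin{equation}\label{eq:Gn}
G_n=\Lambda\circ T_n\circ\Phi .
\end{equation}

\section{Conclusion}

For positive Lipschitz data densities and $p>d$, we have found the optimal order of the encoder variance under Lipschitz constraints and under Jacobian moment constraints with $q\ne d$. We have also found the optimal Jacobian tail of a generator with a deterministic exact encoder.

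Three questions remain. First, at $q=d$ the construction gives $V_d^*(L)\le C(p-d)e^{-cL^d}$ for large $L$, and Theorem \ref{thm:exact} excludes an exact pair. We do not know whether $V_d^*(L)$ is positive for large $L$. Second, the constant in \eqref{eq:master} is sharp, but we have not identified the leading constant of $V_\infty^*(L)$ for a fixed distribution. Third, our generators oscillate at very fine scales, and we give no bound on the size of a network that approximates them.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:lower}}

We regard the cube as a subset of $\R^d$, so we may assume that $\X$ has no boundary. Let $\Pi_x$ be the orthogonal projection onto the tangent space of $\X$ at $x$. Set $DG=0$ where $G$ is not differentiable, and put $s(z_1,z_2)=\|DG(z_1)\|+\|DG(z_2)\|$. Let $\omega_d$ be the volume of the unit ball of $\R^d$. For independent $Z_1,Z_2\sim N(0,I_p)$, define
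\[
\mathcal I_\epsilon(\Psi)=\frac{1}{\omega_d\epsilon^d}\,\E\big[\Psi(Z_1,Z_2)\,\one\{\|G(Z_1)-G(Z_2)\|\le\epsilon\}\big].
\]

\noindent{\bf Step 1: near coincidences.} For small $\epsilon$, every set $\X\cap B(x,\epsilon)$ with $x\in\X$ has volume at most $2\omega_d\epsilon^d$. Hence
\begin{equation}\label{eq:bounded}
|\mathcal I_\epsilon(\Psi)|\le2M\sup|\Psi|.
\end{equation}
Suppose that $\Psi=\phi_1(z_1)\phi_2(z_2)$ with bounded Borel factors, and put $g_j(x)=g(x)\E\{\phi_j(Z)\mid X=x\}$. Lebesgue differentiation and dominated convergence give
\begin{equation}\label{eq:limit}
\mathcal I_\epsilon(\Psi)=\int_\X\frac{g_1(x)}{\omega_d\epsilon^d}\int_{\X\cap B(x,\epsilon)}g_2(x')\,dx'\,dx\ \longrightarrow\ \int_\X g_1g_2=\E\{g(X)\Psi(Z,Z')\}.
\end{equation}
By \eqref{eq:bounded}, this convergence extends to uniform limits of finite sums of products. These include $\Psi_0$ and $\Psi_0s^d$ for every continuous compactly supported $\Psi_0$, by the Stone--Weierstrass theorem and the local boundedness of $DG$.

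\medskip\noindent{\bf Step 2: random spheres.} We may write $Z_1=Z_0+ROv$ and $Z_2=Z_0-ROv$ with four independent ingredients: $Z_0\sim N(0,I_p/2)$, $R\sim\chi_p/\sqrt2$, a uniformly random linear isometry $O:\R^{d+1}\to\R^p$, and $v$ uniform on the unit sphere $\mathbb S^d$. Given $(Z_0,R,O)$, the map $h(v)=G(Z_0+ROv)$ is Lipschitz on $\mathbb S^d$. It is null-homotopic in $\X$, because it extends to the ball.

Almost surely, the set $\{v:h(v)=h(-v)\}$ is finite. Indeed, around each of its points there is a cap of radius proportional to $\epsilon$ on which $\|h(v)-h(-v)\|\le\epsilon$. If the set were infinite with positive probability, Fatou's lemma would give $\mathcal I_\epsilon(1)\to\infty$, contrary to \eqref{eq:bounded}.

We claim that, for some point $v_0$ of this set, the map
\[
F(v)=\Pi_{h(v_0)}\{h(v)-h(-v)\}
\]
has odd local degree at $v_0$. This is the Borsuk--Ulam argument for manifolds. Form the quotient of $\mathbb S^d\times\X\times\X$ by the free involution $(v,x,x')\mapsto(-v,x',x)$. The set $\{x=x'\}$ is a closed submanifold of codimension $d$ in the quotient. The map $[v]\mapsto[v,h(v),h(-v)]$ from $\R P^d$ has a mod 2 intersection number with it. This number depends only on the homotopy class of $h$. It is the sum of the local degrees above, one for each antipodal pair, since $\Pi_x$ is a chart near $x$. Now $h$ is homotopic to a map given in a chart by a small multiple of $(v_1,\dots,v_d)$. That map has exactly one intersection, at the pair of poles, and it is transverse. The claim follows.

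\medskip\noindent{\bf Step 3: the area formula.} Let $\mathcal J$ be the absolute determinant of the restriction of
\[
\Pi_{G(Z_1)}\{DG(Z_1)+DG(Z_2)\}
\]
to the $d$-plane $O(v^\perp)$. Fix $\eta,\eta'>0$. For almost every $(Z_0,R,O)$, the map $G$ is differentiable at $Z_1$ and $Z_2$ for almost every $v$. On a small enough neighborhood of $v_0$, the absolute Jacobian of $F$ is then at most $R^d(\mathcal J+\eta)$ almost everywhere, because $DG$ is locally bounded and $\Pi_x$ is continuous in $x$. On such a neighborhood we also have $\|h(v)-h(-v)\|\le(1+\eta')\|F(v)\|$.

Since the local degree is nonzero, $F$ maps this neighborhood onto a set containing a ball about $0$. The same holds at $-v_0$, because $F$ is odd. Apply the area formula on both neighborhoods and let $\eta'\to0$. This gives
\begin{equation}\label{eq:area}
\liminf_{\epsilon\to0}\frac1{\omega_d\epsilon^d}\int_{\mathbb S^d}(\mathcal J+\eta)\,\one\{\|h(v)-h(-v)\|\le\epsilon\}\,dv\ \ge\ 2R^{-d}.
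\end{equation}

\noindent{\bf Step 4: averaging.} Given $(Z_1,Z_2)$, the plane $O(v^\perp)$ is uniform among the $d$-planes in $(Z_1-Z_2)^\perp$. For a linear map $A:\R^{p-1}\to\R^d$, the mean absolute determinant of its restriction to a uniform $d$-plane is $\beta\det(AA^\top)^{1/2}$, by rotation invariance. Taking $A$ to be a Gaussian matrix identifies the constant:
\[
\beta=\frac{\prod_{j=1}^d\E\chi_j}{\prod_{j=m}^{p-1}\E\chi_j}=\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac m2)}{\sqrt\pi\,\Gamma(\frac p2)}.
\]
Hence $\E(\mathcal J\mid Z_1,Z_2)\le\beta\,s(Z_1,Z_2)^d$.

Let $\psi\ge0$ be continuous with compact support in $\R^p\times[0,\infty)$. Apply Step 1 to
\[
\Psi(z_1,z_2)=\psi\Big(\frac{z_1+z_2}2,\|z_1-z_2\|\Big)\{\beta s(z_1,z_2)^d+\eta\}.
\]
By \eqref{eq:area} and Fatou's lemma,
\[
\E\{g(X)\Psi(Z,Z')\}\ge\frac2{|\mathbb S^d|}\,\E\{\psi(Z_0,2R)R^{-d}\}.
\]
Let $\eta\to0$, and then let $\psi(z,r)$ increase to $\ell(r)$. The density of $R$ is $2r^{p-1}e^{-r^2}/\Gamma(p/2)$, so
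\[
\E\{\ell(2R)R^{-d}\}=\frac{\Gamma(m/2)}{\Gamma(p/2)}\,\E\,\ell(\sqrt2\chi_m).
\]
Since $|\mathbb S^d|=2\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$, division by $\beta$ gives \eqref{eq:master}. For $G(z)=L(z_1,\dots,z_d)$, we have $s=2L$ and $\E g(X)=(4\pi L^2)^{-d/2}$, and $\|Z-Z'\|\sim\sqrt2\chi_m$ independently of $X$. So equality holds. This proves (a).

For (b), take $\ell(r)=r^2/2$. Then \eqref{eq:master} gives $M(2L)^dV(G)\ge\pi^{-d/2}m$.

For (c), take $\ell(r)=\one\{r^2>m\}$. The Paley--Zygmund inequality gives $\PP(\chi_m^2>m/2)\ge1/12$. By H\"older's inequality,
\[
M(2L)^d\,\PP(\|Z-Z'\|^2>m)^{1-d/q}\ge\pi^{-d/2}/12.
\]
Finally, $V(G)\ge(m/2)\,\PP(\|Z-Z'\|^2>m)$. \qed

\subsection*{B. Proof of Theorem \ref{thm:train}}

Pass to a subsequence that realizes the lower limit. We have
\[
\|G_k(0)\|\le L\|Q_k(X)\|+\|G_k(Q_k(X))-X\|+\|X\|,
\]
and the right side is tight, so $G_k(0)$ is bounded. Along a further subsequence, $G_k$ converges locally uniformly to an $L$-Lipschitz map $G$, and $(X,Q(X),Q_k(X))$ converges in law. The joint law of the first two components does not depend on $k$. The limit therefore has the form $(\tilde X,Q(\tilde X),\tilde Z)$, with $\tilde X\sim P_X$ and $\tilde Z\sim N(0,I_p)$.

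The vanishing reconstruction error gives $\tilde X=G(\tilde Z)$ almost surely. Since $G$ is continuous and $\X$ is closed, $G(\R^p)\subset\X$. By the portmanteau theorem, the lower limit is at least $\E\|\tilde Z-Q(G(\tilde Z))\|^2\ge V(G)$. Now apply Theorem \ref{thm:lower}(b). \qed

\subsection*{C. Proof of Theorem \ref{thm:rate}}

The lower bounds are given by Theorem \ref{thm:lower}. For the upper bounds, fix $n\ge1$ and $\zeta>0$. Run Algorithm \ref{alg} so that $\|T_n-T_0\|_\infty\le\zeta$, the cells of $\cP_n$ have diameter at most $\zeta$, and $\{\kappa_n<1\}$ has volume at most $\zeta$. The generator $G_n$ in \eqref{eq:Gn} is Lipschitz, and $G_n(Z)\sim P_X$.

Write $Z=(Z_I,Z_\Omega)$ and $(U,W)=\Phi(Z)$, and similarly for $Z'$. The map $\Lambda$ has a Borel inverse on a set of full measure, so conditioning on $G_n(Z)$ is the same as conditioning on $Y_n$. By Lemma \ref{lem:cube}(c),
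\[
\E\big[\|Z_\Omega-Z_\Omega'\|^2\,\one\{(W,W')\in\Delta_n\}\big]\le2^{d+1}2^{-dn}\cdot2m .
\]
Also $\|U-U'\|\le2\zeta$. Outside $\Delta_n$ we have $\|W-W'\|\le\zeta$, except on an event of probability at most $2\zeta$. The rest of $\|Z-Z'\|^2$ thus tends to zero in probability as $\zeta\to0$. It is uniformly integrable because $Z$ and $Z'$ are standard normal. For small enough $\zeta$ we obtain
\begin{equation}\label{eq:Vn}
V(G_n)\le2^{d+2}\,m\,2^{-dn}.
\end{equation}

Since $\Phi$ is $1$-Lipschitz, $\|DG_n\|\le\Lip(\Lambda)\,\|DT_n\|\circ\Phi$ almost everywhere. For finite $q$, Lemma \ref{lem:cube}(b) gives
\[
\|DG_n\|_q^q\le\Lip(\Lambda)^q\int_0^{2^{n+2}}qt^{q-1}\min(1,C_dt^{-d})\,dt .
\]
For $q<d$ this is bounded in $n$, and \eqref{eq:Vn} proves (b). For $q=d$ it is $O(n)$, which gives the bound mentioned in Section 5. For $d<q\le\infty$ we get $\|DG_n\|_q\le C2^{n(1-d/q)}$. Take the largest $n$ for which this bound is at most $L$. Then \eqref{eq:Vn} proves (a). None of the constants depends on $p$. \qed

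\subsection*{D. Proof of Theorem \ref{thm:exact}}

We prove (b) first, because the lower tail bound in (a) uses the same argument.

\medskip\noindent(b). By \eqref{eq:exact}, $G(z)\in\X$ and $Q(G(z))=z$ for almost every $z$. Let $\mathbb B$ be the unit ball of $\R^p$. We use Lipschitz truncation \citep{acerbi84}: for $t>0$ there is a $Ct$-Lipschitz map $G_t:\mathbb B\to\R^D$ such that $E_t=\{G_t\ne G\}$ satisfies
\begin{equation}\label{eq:trunc}
|E_t|\le\frac Ct\int_{\mathbb B}(\|DG\|-t)_+ .
\end{equation}
To obtain this form, extend $G$ from the set where the maximal function of $\|DG\|\one_{\mathbb B}$ is at most $2t$, and apply the weak $(1,1)$ inequality to $(\|DG\|-t)_+\one_{\mathbb B}$. Almost everywhere off $E_t$ we have $DG_t=DG$.

After removing a null set, $G$ is an injective Lipschitz map from $\mathbb B\setminus E_t$ into $\X$. Its fibers have zero $(p-d)$-dimensional measure. By the coarea formula \citep[3.2.22]{federer69}, its $d$-dimensional Jacobian vanishes almost everywhere. Since $|E_t|\to0$, the rank of $DG$ is at most $d-1$ almost everywhere on $\mathbb B$. Let $r$ be the largest rank that occurs on a subset of $\mathbb B$ of positive measure. As $G$ is not constant on $\mathbb B$, we have $1\le r\le d-1$. In particular, $d\ge2$.

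We claim that
\begin{equation}\label{eq:hinge}
\|DG\|\in L^{d-1}(\mathbb B)\quad\Longrightarrow\quad\liminf_{t\to\infty}\,t^{d-1}\int_{\mathbb B}(\|DG\|-t)_+>0 .
\end{equation}
Suppose not. By \eqref{eq:trunc}, $t^d|E_t|\to0$ along a sequence $t\to\infty$. Relabel the coordinates so that the upper left $r\times r$ minor of $DG$ is nonzero on a set of positive measure. Define a vector field $b$ on $\mathbb B$ by
\[
b\cdot\xi=\det(\nabla'G^1,\dots,\nabla'G^r,\xi'),\qquad\xi\in\R^p,
\]
where $G^j$ are the components of $G$ and a prime keeps the first $r+1$ coordinates. The field $b$ is integrable and is not almost everywhere zero. Moreover $DG\,b=0$, since all minors of order $r+1$ vanish.

Define $b_t$ from $G_t$ in the same way. Then $\|b_t\|\le Ct^r$. Also $\operatorname{div}b_t=0$ in distributions: this is the Piola identity, which passes to Lipschitz maps by mollification. For $\phi\in C_c^\infty(\R^D)$ and $\zeta\in C_c^\infty(\mathbb B)$, testing against $\zeta\,\phi(G_t)$ gives
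\[
\int\phi(G_t)\,b_t\cdot\nabla\zeta=-\int\zeta\,\nabla\phi(G_t)\cdot(DG_t\,b_t).
\]
The integrand on the right vanishes off $E_t$, so the right side is $O(t^{r+1}|E_t|)$ and tends to zero. The left side tends to $\int\phi(G)\,b\cdot\nabla\zeta$. Hence $G$ pushes the finite signed measure $(b\cdot\nabla\zeta)\,dz$ forward to zero. Pushing forward again by $Q$ shows that this measure is itself zero. Since $\zeta$ is arbitrary, $b=0$ almost everywhere. This contradiction proves \eqref{eq:hinge}.

The normal density is bounded below on $\mathbb B$. If $\PP(\|DG(Z)\|>t)=o(t^{-d})$, then $\|DG\|\in L^{d-1}(\mathbb B)$ and the integral in \eqref{eq:hinge} is $o(t^{1-d})$, which is impossible.

\medskip\noindent(a). Let $e_n(x)=\E(W\mid Y_n=x)$. This function is smooth by Lemma \ref{lem:cube}(a). Run Algorithm \ref{alg} with
\[
\|T_l-T_{l-1}\|_\infty\le2^{-l^2}\Big/\Big\{1+\max_{n<l}(\Lip e_n+\Lip S_n)\Big\}.
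\]
Then $T_n$ converges uniformly to a map $T$, and $Y=T(U,W)$ is uniform. The Lipschitz constant of $T_l-T_{l-1}$ is $O(2^l)$, so its $\alpha$-H\"older seminorm is $O(2^{l\alpha-l^2(1-\alpha)})$. Thus $T$ is $\alpha$-H\"older for every $\alpha<1$.

The mesh of $\cP_n$ and the volume of $\{\kappa_n<1\}$ tend to zero. Lemma \ref{lem:cube}(c) therefore gives $\E\|W-e_n(Y_n)\|\le\E\|W-W'\|\to0$. By our choice of increments, $(\Lip e_n+\Lip S_n)\|T-T_n\|_\infty\to0$. It follows that $e_n(Y)\to W$ in $L^1$ and $S_n(Y,W)\to U$ uniformly. Hence $(U,W)$ is almost surely a Borel function of $Y$.

Put $G^*=\Lambda\circ T\circ\Phi$. By Lemma \ref{lem:param}, $G^*(Z)\sim P_X$, and $Z=Q^*(G^*(Z))$ almost surely for some Borel $Q^*$. So $(Q^*,G^*)$ is an exact pair, and $G^*$ is $\alpha$-H\"older for every $\alpha<1$.

The maps $G_n$ converge uniformly to $G^*$, and $\|DG_n\|\le\Lip(\Lambda)\,H\circ\Phi$. This majorant lies in $L^q_{\rm loc}$ for $1<q<d$. By weak compactness, $G^*$ is weakly differentiable. Its derivative obeys the same pointwise bound, because the bound defines a closed convex set. This gives the upper tail estimate.

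By \eqref{eq:hinge}, $\int_t^\infty\PP(\|DG^*(Z)\|>u)\,du\ge c't^{1-d}$ for large $t$. For a large fixed $k$, the upper estimate shows that the range $u>kt$ contributes at most $c't^{1-d}/2$. Hence $kt\,\PP(\|DG^*(Z)\|>t)\ge c't^{1-d}/2$ for large $t$. By monotonicity, the lower estimate holds for all $t\ge1$ with a smaller constant. \qed

\subsection*{E. Proof of Lemma \ref{lem:cube}}

A {\it state} consists of a smooth map $T:I\times\Omega\to I$ and smooth positive functions $a_1,\dots,a_d$ on $I\times\Omega$. We require that each $T(\cdot,w)$ is a diffeomorphism of $I$, and that the density $f(\cdot,w)$ of $T(U,w)$ satisfies $\int_\Omega f(x,w)\,dw=1$ for all $x$. Then $f$ is smooth and positive, and $Y=T(U,W)$ is uniform. For a state and $J\subset[d]=\{1,\dots,d\}$, define
\begin{align*}
A_j(u,w)&=a_j(T(u,w),w),\qquad B=\operatorname{diag}(A_1,\dots,A_d)^{-1}DT,\\
K_J(w,w')&=\int_I f(x,w)f(x,w')\prod_{j\in J}\{a_j(x,w)+a_j(x,w')\}\,dx .
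\end{align*}
Here $DT$ is the full $d\times p$ Jacobian. The function $K_\emptyset$ is the density of $(W,W')$. Initially $\|B\|=1$ and $K_{[d]}=2^d$.

\medskip\noindent{\bf Step 1: realizing a likelihood ratio.} Fix a state and a direction $i$. Let $\rho(y,x,w)$ be smooth, positive and $1$-periodic in $y$, with
\begin{equation}\label{eq:norm}
\int_0^1\rho\,dy=1,\qquad\int_\Omega\rho f\,dw=1.
\end{equation}
For an integer $N$, put $\rho_N(x,w)=\rho(Nx_i,x,w)$, $a_i^+=a_i/\rho_N$, and $a_j^+=a_j$ for $j\ne i$. We show that for large $N$ there is a state $(T^+,a^+)$ with
\begin{equation}\label{eq:step}
f^+=f\rho_N+O(1/N),\qquad T^+=T+O(1/N),\qquad B^+=B+O(1/N),
\end{equation}
uniformly. The implied constants may depend on the current state and on $\rho$.

Let $F(x,w)$ be the primitive of $f$ in $x_i$ that vanishes at $x_i=0$, and set
\[
\psi(y,x,w)=f(x,w)\int_0^y\{\rho(y',x,w)-1\}\,dy',\qquad F^+(x,w)=F(x,w)+\frac{\psi(Nx_i,x,w)}N .
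\]
By \eqref{eq:norm}, $\psi$ is periodic in $y$, vanishes at integer $y$, and has zero integral in $w$. Thus $f^+=\partial_{x_i}F^+=f\rho_N+O(1/N)$ is positive for large $N$, and $\int f^+dw=1$ exactly. Also $F^+=F$ when $x_i\in\{0,1\}$.

Define $x^+=x^+(x,w)$ by $F^+(x^+,w)=F(x,w)$ and $x_j^+=x_j$ for $j\ne i$. For each $w$ this is a diffeomorphism of $I$ that transports $f(\cdot,w)$ to $f^+(\cdot,w)$, and $x^+-x=O(1/N)$. Let $\sigma$ be any coordinate of $(x,w)$ other than $x_i$. Implicit differentiation gives
\begin{align*}
\frac{\partial x_i^+}{\partial x_i}&=\frac{f(x,w)}{f^+(x^+,w)}=\frac1{\rho_N(x^+,w)}+O(1/N),\\
\frac{\partial x_i^+}{\partial\sigma}&=\frac{\partial_\sigma F(x,w)-\partial_\sigma F^+(x^+,w)}{f^+(x^+,w)}=O(1/N).
\end{align*}
The last estimate holds because $\partial_\sigma$ does not act on the fast variable. Set $T^+(u,w)=x^+(T(u,w),w)$. Up to $O(1/N)$, the matrix $DT^+$ is $DT$ with its $i$th row divided by $\rho_N(T^+,w)$. The same factor appears in $A_i^+$, so it cancels in $B^+$. This proves \eqref{eq:step}.

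\medskip\noindent{\bf Step 2: one move.} The function $\rho^0$ in \eqref{eq:rho} satisfies \eqref{eq:norm}. The first identity is immediate. For the second, if $y\in\Gamma_c(x)$, then
\[
\int_\Omega\rho^0f\,dw=1-\int_\Omega\theta f\,dw+\frac1{r_c}\int_c\theta f\,dw=1.
\]
Let $\rho$ be the convolution of $\rho^0$ in $y$ with a smooth probability density supported in $[-\delta,\delta]$. It still satisfies \eqref{eq:norm}. It is smooth in all variables, because the endpoints of the arcs are smooth in $x$ and $\theta$ vanishes near cell boundaries. Furthermore, $\rho\ge1-\theta\ge a_i/(a_i+\tau)$, the function $\rho$ is bounded uniformly in $\delta$, and $\rho=\rho^0$ unless $y$ is within $\delta$ of an endpoint of $\Gamma_c(x)$.

A {\it move} is Step 1 applied to this $\rho$. Let $c(w)$ be the cell containing $w$. Given a tolerance $\eta>0$, we claim that the following holds if $\delta$ is small and then $N$ is large.
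\begin{itemize}
\item[(M1)] $\|T^+-T\|\le\eta$, $\|B^+-B\|\le\eta$, and $a_i^+\le a_i+\tau$ everywhere.
\item[(M2)] $K_{[d]}^+\le K_{[d]}+\eta$ everywhere.
\item[(M3)] If $c(w)\ne c(w')$, then $K_\emptyset^+\le K_\emptyset+\eta$ at $(w,w')$. If also $\kappa(w)=\kappa(w')=1$ and $i\notin J$, then $K_J^+\le\tau^{-1}K_{J\cup\{i\}}+\eta$ there.
\item[(M4)] $A_j^+\le A_j+\eta$ for $j\ne i$, and $A_i^+\le A_i+\tau+\eta$. Moreover $A_i^+\le A_i+\eta$ outside an event, called a {\it miss}, of probability at most $\E\{1-r_{c(W)}(Y)\}+\eta$.
\end{itemize}

Property (M1) follows from \eqref{eq:step} and the lower bound on $\rho$. For the others we use periodic averaging: if $\phi$ is continuous and $1$-periodic in $y$, then $\int_I\phi(Nx_i,x)\,dx\to\int_I\int_0^1\phi\,dy\,dx$, uniformly over compact families of such $\phi$. Let a prime denote evaluation at $w'$. Then (M2) follows from
\[
\int_0^1\rho\rho'\Big(\frac{a_i}\rho+\frac{a_i'}{\rho'}\Big)dy=a_i+a_i'.
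\]
If $c(w)\ne c(w')$, the two arcs are disjoint, so
\[
\int_0^1\rho^0(\rho^0)'\,dy=1-\theta\theta'.
\]
Replacing $\rho^0$ by $\rho$ changes this by $O(\delta)$. The right side is at most $1$. When $\kappa=\kappa'=1$, it is also at most $(1-\theta)+(1-\theta')\le(a_i+a_i')/\tau$. This gives (M3).

The first two bounds in (M4) follow from $T^+-T=O(1/N)$ and the continuity of the old functions $a_j$. The third holds unless $\rho_N(Y^+,W)<1$. By \eqref{eq:step}, this event has probability at most $\iint f\,\one\{\rho_N<1\}\,dx\,dw+O(1/N)$. For $w\in c$, we have $\rho\ge1$ at the points of $\Gamma_c(x)$ farther than $\delta$ from its endpoints. So $\one\{\rho<1\}$ lies below a continuous function of $(y,x)$ whose integral in $y$ is at most $1-r_c(x)+4\delta$. Periodic averaging completes the proof of (M4).

\medskip\noindent{\bf Step 3: one round.} Suppose that $\sup K_{[d]}<2^{d+1}$ before a round of level $n$. Apply (M3) in move $i$ with $J=\{i+1,\dots,d\}$, for $i=1,\dots,d$, and apply (M2) in every move. With small enough tolerances, the state after the round satisfies
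\begin{equation}\label{eq:round}
\sup K_{[d]}<2^{d+1},\qquad K_\emptyset\le2^{d+1}\tau^{-d}\ \text{ on }\Delta_n .
\end{equation}
By induction this holds after every round. We also require that all tolerances sum to at most $1$, and that those of level $n$ are at most $2^{-dn}$. They may be reduced further at will. This proves (a), and \eqref{eq:round} with $\tau=2^n$ proves (c).

Each $a_j$ changes once per round. By (M1), after level $n$ we have
\begin{equation}\label{eq:abound}
a_j\le1+\sum_{l=1}^n(2^{-l}+2^l)=2^{n+1}-2^{-n}.
\end{equation}
Since $\|B\|\le2$ throughout, $\|DT_n\|\le2\max_jA_j\le2^{n+2}$. The same sum without its last large term shows that $a_i\le2^n$ just before move $i$ of the large round of level $n$.

\medskip\noindent{\bf Step 4: misses are rare in large rounds.} In this step $C$ depends only on $d$. Let $\mu$ be the law of $(W,W')$ in the current state. Its marginals are uniform. Let $\mathcal E_n$ be the union of $\Delta_n$ with the set of pairs for which $\kappa_n(w)<1$ or $\kappa_n(w')<1$. In every state, $\mu(\mathcal E_n)\le\mu(\Delta_n)+2\cdot2^{-dn}$. By \eqref{eq:round}, $\mu(\mathcal E_n)\le C2^{-dn}$ at the end of level $n$.

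We show that a bound of this order already holds after the small round of level $n$. Split $\Delta_n$ into two parts. The pairs in different cells of $\cP_{n-1}$ had mass at most $C2^{-d(n-1)}$ at the end of level $n-1$; there are no such pairs if $n=1$. They also lie in different cells of $\cP_n$, so by (M3) the round adds at most $d2^{-dn}$ to their mass. The pairs in a common cell of $\cP_{n-1}$ have Lebesgue measure at most $4^{-d(n-1)}$. By \eqref{eq:round}, those in $\Delta_n$ have mass at most
\[
2^{d+1}\,2^{dn}\,4^{-d(n-1)}\le C2^{-dn}.
\]
Hence $\mu(\mathcal E_n)\le C2^{-dn}$ after the small round. By (M3), such a bound persists throughout the large round.

Consider move $i$ of that large round. Since $a_i\le2^n=\tau$, we have $\theta\ge1/2$ wherever $\kappa_n=1$. Put $s_c(x)=\int_{c\cap\{\kappa_n=1\}}f(x,w)\,dw$. Then $\int_c\theta f\,dw\ge s_c/2$ and $\int_{\Omega\setminus c}\theta f\,dw\le1-s_c$, so
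\[
1-r_c\le\frac{1-s_c}{s_c/2+1-s_c}\le2(1-s_c).
\]
Also $\E\{1-s_{c(W)}(Y)\}\le\mu(\mathcal E_n)$. By (M4), a miss in this move has probability at most $C2^{-dn}$.

Summing over moves, the probability of any miss in a large round after level $n$ is at most $C2^{-dn}$. If there is none, then \eqref{eq:abound} and (M4) give $A_j\le2^{n+1}+1$ in all states, and so $H\le2^{n+2}+2$. This proves (b). \qed

\subsection*{F. Proof of Lemma \ref{lem:param}}

Call a measure on a finite union of $d$-simplices {\it regular} if it has a positive Lipschitz density on each closed simplex.

\medskip\noindent{\bf The cube.} For a positive Lipschitz density on $I$, each conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$ is jointly Lipschitz, and its derivative in $x_j$ is bounded below. The inverse of the transform of \citet{rosenblatt52} is therefore a Lipschitz bijection that produces this density from the uniform one.

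\medskip\noindent{\bf One simplex.} Split $I$ into $d!$ simplices according to the order of the coordinates. On each, take the linear map that sends every nonzero vertex $v$ to $v/\sum_jv_j$. These maps fit together into a bi-Lipschitz map of $I$ onto $\{x\ge0:\sum_jx_j\le1\}$, with constant Jacobian $1/d!$. A regular measure on a simplex thus pulls back to a positive Lipschitz density on $I$, and the previous case applies.

\medskip\noindent{\bf A manifold.} A compact smooth manifold has a finite triangulation that is a smooth embedding on each closed simplex \citep{whitehead40}. The law $P_X$ pulls back to a regular measure on the complex. By connectedness, we can order the $d$-simplices $\sigma_1,\dots,\sigma_k$ so that each $\sigma_j$ with $j>1$ shares a facet with an earlier one. Let $\Sigma_j=\sigma_1\cup\dots\cup\sigma_j$. It suffices to show that every regular measure on $\Sigma_j$ is the image of a regular measure on $\Sigma_{j-1}$, under a map that is almost everywhere injective and Lipschitz for the path metrics. Composing these maps then reduces the problem to $\sigma_1$.

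Let $\sigma\subset\Sigma_{j-1}$ share the facet $E$ with $\sigma_j$. Choose affine coordinates on the two simplices, agreeing on $E$, in which
\[
\sigma=\{(s,t):s\in E,\ -h(s)\le t\le0\},\qquad\sigma_j=\{(s,t):s\in E,\ 0\le t\le h(s)\}.
\]
Here $h$ is the tent function of height one over the barycenter of $E$. Let $\varrho$ be the density in these coordinates, and put
\[
M_s(y)=\int_{-1}^y\varrho(s,h(s)y')\,dy',\qquad-1\le y\le1.
\]
This function is jointly Lipschitz in $(s,y)$, and its derivative in $y$ is bounded below. Hence $\gamma(s,y)=M_s^{-1}\{(1+y)M_s(1)\}$ is Lipschitz on $E\times[-1,0]$. Define
\[
\Theta(s,h(s)y)=(s,h(s)\gamma(s,y)),\qquad-1\le y\le0.
\]
This is a continuous bijection from $\sigma$ onto $\sigma\cup\sigma_j$. It is Lipschitz, because the derivatives of $h(s)\gamma(s,t/h(s))$ are bounded when $|t|\le h(s)$. On each vertical segment it transports the density $M_s(1)$, which is positive and Lipschitz on $\sigma$, to $\varrho$.

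The map $\Theta$ fixes the points with $y=-1$, which form the facets of $\sigma$ other than $E$. The relative interior of $E$ belongs only to $\sigma$ and $\sigma_j$. So $\Theta$ extends continuously by the identity to the rest of $\Sigma_{j-1}$, where we leave the measure unchanged. This is the required map. \qed

\end{document}
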